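# Learning Variable-Rate Quantizers on a Bit Budget

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The rate-constrained learning problem
3. Local structure of optimal quantizers
4. Finite sample bounds at a fixed slope
5. Finite sample bounds under a rate constraint
6. Lower bounds in fixed dimension
7. Sources of high dimension

## 1 Introduction

A lossy compressor replaces each data vector by a nearby reproduction that is cheap to describe. Good compressors spend few bits on common reproductions and many on rare ones, so only the average number of bits, the *rate*, is controlled. Both the reproductions and their description lengths are usually learned from examples. The user fixes a budget of $R$ bits per vector and wants the smallest mean squared error that this budget permits. How close to the optimum can one come with $n$ examples?

Two neighboring questions have a familiar answer. If all descriptions have the same length, the problem is $k$-means clustering with $k=2^R$, and the excess distortion is $O(n^{-1/2})$ in every dimension. The same order is known when the goal is to minimize distortion plus $\lambda$ times rate for a fixed *slope* $\lambda$. Neither result answers our question. A bound on the average length does not limit the number of reproductions, and the slope that meets the budget depends on the unknown source and can be arbitrarily small.

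We determine the minimax excess distortion under a rate constraint for bounded sources. At a fixed rate its order is $n^{-1/2}$ only in dimensions $d\le4$. For $d\ge5$ it is $n^{-2/d}(\log n)^{2/d-1}$, and on the unit ball of a Hilbert space it is $(1+o(1))R/\log_2 n$. Thus even a budget of one bit per vector brings a curse of dimensionality. In every fixed dimension our upper and lower bounds match up to constants, jointly in $n$ and $R$. We also obtain the minimax order at a fixed slope, jointly in $n$ and $\lambda$.

The upper bounds rest on a local form of Kraft's inequality. It shows that an optimal quantizer is simple on every small cube, except on cubes that are much lighter than some cube nearby. We use this to control the generalization error at all slopes at once, and then choose the slope by a feedback rule that keeps the expected rate within the budget.

### Notes

Fixed-rate bounds are due to Linder, Lugosi, and Zeger (1994), Bartlett, Linder, and Lugosi (1998), and, in Hilbert space, Biau, Devroye, and Lugosi (2008). See [19] for recent work on that problem.

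Lagrangian design of variable-rate quantizers was introduced by Chou, Lookabaugh, and Gray (1989), and its objective is the one used to train neural compressors (Ballé et al. (2021)). The work closest to ours is Linder (2002). For integer codelengths and sources in the unit ball, it bounds the excess Lagrangian cost by $C(d,\lambda)/\sqrt n$, with $C(d,\lambda)$ exponential in $1/\lambda$. It also points out that the underlying bound on the codebook size has no known analogue under a rate constraint.

Estimation of Shannon's rate-distortion function is a related but different task; see Harrison and Kontoyiannis (2008) and, for rates at a fixed slope, Yang, Eckstein, Nutz, and Mandt (2023). We know of no earlier minimax result for learning under a constraint on the average rate.

## 2 The rate-constrained learning problem

Let $B$ be the closed unit ball of $\mathbb R^d$, or of $\ell_2$ when $d=\infty$. All sources are probability distributions on $B$. We write $\log$ for the logarithm to base 2, $h$ for the binary entropy function, and $\nu g$ for $\int g\,d\nu$.

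A *quantizer* $q$ consists of countably many codevectors $y_i$, real codelengths $\ell_i$ satisfying Kraft's inequality $\sum_i2^{-\ell_i}\le1$, and a Borel encoder $\alpha$ from $B$ to the indices. Put $q(x)=y_{\alpha(x)}$ and $\ell_q(x)=\ell_{\alpha(x)}$. The distortion and rate are
$$D(\mu,q)\triangleq\int\|x-q(x)\|^2\mu(dx),\qquad r(\mu,q)\triangleq\mu\ell_q .$$
Real lengths are what an arithmetic coder achieves over a long run of inputs. For a given partition with cell probabilities $p_i$, the best codevectors are the centroids and the best lengths are $\log(1/p_i)$, which make the rate equal to the entropy of the partition. Our benchmark is
$$\delta_R(\mu)\triangleq\inf\{D(\mu,q):r(\mu,q)\le R\}.$$

A *rule* $q_n$ is a possibly randomized map from independent samples $X_1,\dots,X_n\sim\mu$ to quantizers. It is *feasible* if $\mathbb E\,r(\mu,q_n)\le R$ for every $\mu$. The expectation matters here. A deterministic rule that met the budget for every source and every sample could never use a length above $R$, since the source might put nearly all its mass where that length is used. The minimax excess distortion is
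$$\mathcal E_d(n,R)\triangleq\inf_{q_n\text{ feasible}}\ \sup_\mu\ \big\{\mathbb E D(\mu,q_n)-\delta_R(\mu)\big\}.$$

Until Section 7, $d$ is finite and $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

**Theorem 1** (FIXED DIMENSION) *For all $n\ge1$ and $R\ge1$,*
$$\mathcal E_d(n,R)\asymp\Psi\triangleq\begin{cases}2^{-2R/d}&\text{if } n\le2^R,\\[2pt] 2^{-2R/d}\sqrt{2^R/n}&\text{if } n>2^R,\ d\le4,\\[2pt] (R/\log n)^{1-2/d}\,n^{-2/d}&\text{if } n>2^R,\ d\ge5.\end{cases}$$

In high dimension we can identify the leading constant.

**Theorem 2** (HIGH DIMENSION) *Let $n\to\infty$, and let $d\in\{1,2,\dots,\infty\}$ and $R$ vary with $n$ so that $\log n=O(d)$ and $1\le R\le\log n$. Then*
$$\mathcal E_d(n,R)=(1+o(1))\,\frac{R}{\log n}\,n^{-2/d}.$$

**Remarks** (i) At a fixed rate, the sample size needed for excess distortion $\epsilon$ is of order $\epsilon^{-2}$ for $d\le4$ and of order $\epsilon^{-d/2}(\log(1/\epsilon))^{1-d/2}$ for $d\ge5$. In Hilbert space it is $2^{(1+o(1))R/\epsilon}$.

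(ii) Let $R=\rho d$ and $n=\lceil2^{sd}\rceil$ with fixed $s>\rho>0$, and let $d\to\infty$. The excess distortion of fixed-rate design tends to zero in this regime. By Theorem 2, that of variable-rate design tends to $(\rho/s)4^{-s}$, which is positive for every $s$.

(iii) The theorems concern sample size. Our rules use empirical minimization, and we make no claim about their running time.

For $\lambda>0$ we will use the Lagrangian quantities
$$\Delta_\lambda(\mu,q)\triangleq D(\mu,q)+\lambda r(\mu,q),\qquad \Delta^*_\lambda(\mu)\triangleq\inf_q\Delta_\lambda(\mu,q).$$
A quantizer attaining the infimum is called *$\lambda$-optimal*.

### Notes

The fixed-rate statement in Remark (ii) follows from Theorem 4 of Linder (2002). Merhav and Ziv (1997) found a related threshold for the number of bits of side information about the source.

## 3 Local structure of optimal quantizers

For $j\ge0$, partition $[-1,1]^d$ into $N_j\triangleq2^{(j+1)d}$ cubes of side $2^{-j}$. Let $z_A$ be the center of the cube $A$, and let $A(x)$ be the cube containing $x$. For $v\in\mathbb Z^d$, let $A_v$ be the cube with center $z_A+2^{-j}v$, or the empty set if there is none. Let $H_j(\nu)$ be the entropy of this partition under $\nu$.

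The *scale* of $\lambda\in(0,1]$ is the integer $j$ with $4^{-j}\le\lambda<4^{1-j}$. At this scale $N_j\asymp\lambda^{-d/2}$, and $\|x-z_A\|^2\le d\lambda$ for $x\in A$.

**Lemma 1** *For each $\theta>0$ there is a constant $K_\theta\ge0$, depending only on $d$ and $\theta$, such that for all $j$, $\nu$, and $q$,*
$$H_j(\nu)\le r(\nu,q)+\int\min\{\theta4^{j-1}\|x-q(x)\|^2,\ \log N_j\}\,\nu(dx)+K_\theta .$$

PROOF. Put
$$w_A=\sum_i2^{-\ell_i}\Big(2^{-\theta4^{j-1}\operatorname{dist}(y_i,A)^2}+N_j^{-1}\Big).$$
Gaussian sums over a lattice are bounded uniformly in their center. Hence Kraft's inequality gives $\sum_Aw_A\le2^{K_\theta}$ for a suitable $K_\theta$. Nonnegativity of relative entropy then gives $H_j(\nu)\le\sum_A\nu(A)\log(1/w_A)+K_\theta$. For $x\in A$, keeping only the term $i=\alpha(x)$ shows that $\log(1/w_A)$ is at most $\ell_q(x)$ plus the integrand in the statement. □

For the rest of this section $\nu$ has finite support, and $\lambda\le1$ has scale $j$. The support has finitely many partitions, so a $\lambda$-optimal quantizer $q$ exists. We take it to have cells of mass $p_i>0$, centroids $y_i$, and lengths $\ell_i=\log(1/p_i)$. Its normalized loss is
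$$f(x)\triangleq\|x-q(x)\|^2/\lambda+\ell_q(x).$$

**Lemma 2**

(a) *On the support of $\nu$, $f(x)=\min_i\{\|x-y_i\|^2/\lambda+\ell_i\}$.*

(b) *$\|y_i-y_k\|^2\ge\lambda$ whenever $i\ne k$.*

(c) *If $\nu(S)=w>0$, then for every point $z$,*
$$\int_Sf\,d\nu\le\frac1\lambda\int_S\|x-z\|^2\nu(dx)+w\log(e/w).$$

(d) *The conditional mean squared error of each cell is at most $C\lambda$.*

PROOF. If (a) failed at a point, changing the index of that point would lower the cost.

Merging cells $i$ and $k$ raises the distortion by $\frac{p_ip_k}{p_i+p_k}\|y_i-y_k\|^2$. It lowers the entropy by at least $p_i\log\frac{p_i+p_k}{p_i}\ge\frac{p_ip_k}{p_i+p_k}$. This proves (b).

For (c), encode $S$ by the new codevector $z$ with length $\log(1/w)$, and add $\log\frac1{1-w}$ to the old lengths. The added rate outside $S$ is $(1-w)\log\frac1{1-w}\le w\log e$, and the total cost cannot have decreased. If $w=1$, compare with the one-point quantizer at $z$.

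For (d), let $\nu_i$ be the conditional distribution on cell $i$ and $\sigma_i^2$ its mean squared error. Splitting the cell along the cubes cannot lower the cost, so $\sigma_i^2/\lambda\le d+H_j(\nu_i)$. Lemma 1, applied to the one-point quantizer at $y_i$, gives $H_j(\nu_i)\le\sigma_i^2/(2\lambda)+K_{1/2}$. The two inequalities prove (d). □

Consider a cube $A$ with $\nu(A)>0$. Let $I_A$ be the set of indices used by support points in $A$. Let $t_A$ be the least positive integer with $\|y_i-z_A\|\le t_A\sqrt\lambda$ for all $i\in I_A$. By Lemma 2(b) and a comparison of volumes,
$$|I_A|\le(3t_A)^d.\tag{1}$$
Define
$$f_A(x)\triangleq\min_{i\in I_A}\{\|x-y_i\|^2/\lambda+\ell_i\},\qquad a_A\triangleq\frac1{\nu(A)}\int_Af\,d\nu .$$
By Lemma 2(a), $f_A=f$ at the support points in $A$. The next lemma charges the complexity of $f_A$ to the mass of neighboring cubes.

**Lemma 3** *On $A$ we have $f_A\le C(1+\log(1/\nu(A)))$. Moreover,*
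$$t_A^{d+3}+\Big|a_A-\log\frac1{\nu(A)}\Big|\le C\sum_{v\in\mathbb Z^d}2^{-\|v\|}\sqrt{\frac{\nu(A_v)}{\nu(A)}}.\tag{2}$$

PROOF. Write $t=t_A$. Each function in the minimum defining $f_A$ varies by at most $Ct$ over $A$, and therefore so does $f_A$.

Choose $i\in I_A$ with $\|y_i-z_A\|\ge(t-1)\sqrt\lambda$. At a support point of $A$ that uses $i$, we have $f\ge\ell_i+t^2-Ct$. This gives the first inequality below, and Lemma 2(c) with $S=A$, $z=z_A$ gives the second:
$$\log\frac1{p_i}+\frac{t^2}2-C\le a_A\le\log\frac1{\nu(A)}+C.\tag{3}$$
In particular $t^2\le2\log(1/\nu(A))+C$. Since $f_A\le a_A+Ct$, the first claim follows.

Put $\rho=p_i/\nu(A)$. By (3), $\rho\ge c2^{t^2/2}$ and
$$-\log\rho-C\le a_A-\log(1/\nu(A))\le C.$$
The left side of (2) is therefore at most $C\rho^{1/4}\le C2^{-t^2/8}\sqrt\rho$.

By Lemma 2(d) and Markov's inequality, half the mass of cell $i$ lies within distance $C\sqrt\lambda$ of $y_i$. That ball meets at most $C$ cubes. Hence $p_i\le C\nu(A_v)$ for some $v$ with $\|v\|\le Ct$. For this $v$ we have $2^{-t^2/8}\le C2^{-\|v\|}$, which proves (2). □

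### Notes

Lemma 2(a) is the encoding condition of Chou, Lookabaugh, and Gray (1989). György, Linder, Chou, and Betts (2003) and Linder (2002, Lemma 10) use Lagrangian optimality to limit the size of the whole codebook, the latter through Kraft's inequality. Lemma 3 is a local bound of this kind.

## 4 Finite sample bounds at a fixed slope

Let $\mathcal L_d(n,\lambda)\triangleq\inf_{q_n}\sup_\mu\{\mathbb E\Delta_\lambda(\mu,q_n)-\Delta_\lambda^*(\mu)\}$, where the infimum is over all rules.

**Theorem 3** (FIXED SLOPE) *There is $\lambda_d>0$ such that for all $n\ge1$ and $0<\lambda\le\lambda_d$,*
$$\mathcal L_d(n,\lambda)\asymp\lambda\log\Big(1+\sqrt{\lambda^{-d/2}/n}\Big).$$

We prove the upper bound here, through a source-dependent estimate that is also needed in Section 5. The lower bound is proved in Section 6.

Assume $n\ge3$ and let $m=\lfloor n/3\rfloor$. Draw an independent Poisson variable $M$ with mean $m$. For the analysis, extend the sample to an infinite i.i.d. sequence and put $\hat\mu=\frac1m\sum_{k\le M}\delta_{X_k}$. The restrictions of $\hat\mu$ to disjoint sets are independent, and
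$$\mathbb E\hat\mu g=\mu g,\qquad\operatorname{Var}(\hat\mu g)=\mu g^2/m.\tag{4}$$
Our rules use these points only on the event $G\triangleq\{m/2\le M\le2m\}$. By Chebyshev's inequality, $\mathbb P(G^c)\le4/m$.

Fix a scale $j$, write $N=N_j$, and choose a parameter $\gamma\in[1/\log N,1]$. Put
$$\varepsilon\triangleq\min\{\gamma,N/m\},\qquad\beta\triangleq\log\frac N{m\varepsilon}\in[0,2\log N].$$
On $G$, for each $\lambda$ of scale $j$, take a $\lambda$-optimal quantizer for the empirical distribution $\nu$ of $X_1,\dots,X_M$, breaking ties in a fixed order. We use the notation of Section 3 for it, and modify it in three steps.

1. Add the $N$ cube centers as codevectors, each with length $\log(N/\varepsilon)$.
2. Add $\log(1+\varepsilon)$ to every length, which restores Kraft's inequality.
3. In a cube $A$ containing sample points, encode $x$ by an index attaining $f_A(x)$. In an empty cube, use its center.

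Call the result $q_\lambda$. The training cost $T_\lambda\triangleq\hat\mu f$ of the unmodified quantizer satisfies
$$\lambda T_\lambda\le\int\big(\|x-q(x)\|^2+\lambda\ell_q(x)\big)\hat\mu(dx)\quad\text{for every quantizer }q.\tag{5}$$
Finally, let $S_j\triangleq\sum_A\min\{\mu(A),\sqrt{\mu(A)/m}\}$.

**Lemma 4** *There is a random variable $\xi_j\ge0$ with $\mathbb E\xi_j\le C\log N/\sqrt m$ such that on $G$, simultaneously for all $\lambda$ of scale $j$,*
$$\Delta_\lambda(\mu,q_\lambda)/\lambda\le T_\lambda+2\varepsilon+C(1+\beta)S_j+\xi_j.\tag{6}$$
*Moreover, with the supremum taken over the same $\lambda$,*
$$\mathbb E\Big[I_G\sup_\lambda\mu\ell_{q_\lambda}^2\Big]\le C\log^2N.\tag{7}$$

PROOF. Let $M_A$ be the number of sample points in $A$, let $m_A=m\mu(A)$, and let $\mu_A$ be the conditional distribution of the source on $A$.

STEP 1: *Moment bounds.* If $K$ is Poisson with mean $a$ and $g\ge0$, shifting the index of summation gives
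$$\mathbb E\frac{a^kg(K)}{(K+1)\cdots(K+k)}=\mathbb E\big[g(K-k)I_{\{K\ge k\}}\big].$$
Put $W=(K-a)^2\big(\frac1{K\vee1}+\frac1{a\vee1}\big)$. Then
$$\mathbb E\frac a{K+1}\le1,\qquad\mathbb E\frac{a^2}{(K\vee1)^2}\le6,\qquad\mathbb EW+\mathbb EW^2\le C\min\{1,a\}.\tag{8}$$
The first two bounds follow from the identity and $(K\vee1)^{-2}\le6/((K+1)(K+2))$. For $a\ge1$, so does the third, using $\mathbb E(K-a)^4=a+3a^2$. For $a<1$, use $W\le2(K-a)^2$.

We also record a consequence of Markov's inequality:
$$J\ge0,\ \ \mathbb EJ\le N\quad\Longrightarrow\quad\mathbb E\log^2(J\vee1)\le C\log^2N.\tag{9}$$
It applies to $J=1/\mu(A(X))$, where $X\sim\mu$ is independent of the sample. By (8) it also applies to $J=m/(M_{A(X)}+1)$. For this second $J$, Lemma 3 and the choice of lengths give $\ell_{q_\lambda}(X)\le C(\log N+\log(J\vee1))$ on $G$. This proves (7).

STEP 2: *One cube.* Use the coordinate $u=2^j(x-z_A)$ on $A$. For an integer $t\ge1$, let $\mathcal G_t$ consist of the functions
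$$\|u\|^2+\min_{i\le(3t)^d}(b_i-2u\cdot w_i),\qquad\|w_i\|\le2t,\quad0\le b_i\le4\sqrt d\,t .$$
By (1), $4^j\lambda f_A$ belongs to $\mathcal G_{t_A}$ up to an additive constant. Indeed, once the smallest intercept is shifted to zero, capping the others at $4\sqrt d\,t_A$ does not change the minimum.

The class $\mathcal G_t$ does not depend on $\lambda$ and is bounded by $Ct$. Discretizing its parameters gives, for $0<\eta\le1$, a uniform $\eta t$-cover of size at most $(C/\eta)^{(d+1)(3t)^d}$. By the entropy integral bound (van der Vaart and Wellner (1996), Theorem 2.14.1), the largest deviation over $\mathcal G_t$ of a $k$-sample average from its mean has $L_2$ norm at most $Ct^{1+d/2}/\sqrt k$.

For $M_A>0$, let $V_{A,t}$ be this deviation for the sample points in $A$, which given $M_A$ are i.i.d. with law $\mu_A$. Put $V_A=\sqrt{M_A}\sum_{t\ge1}t^{-d-3}V_{A,t}$. Minkowski's inequality and $4^j\lambda\ge1$ give
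$$\mathbb E[V_A^2\mid M_A]\le C,\qquad|\mu_Af_A-a_A|\le t_A^{d+3}V_A/\sqrt{M_A}.\tag{10}$$

STEP 3: *Summing over cubes.* Put $u_A=a_A-\log(m/M_A)$. We have $mT_\lambda=\sum_{M_A>0}M_Aa_A$ and $\log(N/\varepsilon)=\log m+\beta$. Hence
$$\begin{aligned}m\big(\Delta_\lambda(\mu,q_\lambda)/\lambda-T_\lambda-2\varepsilon\big)\le{}&\sum_{M_A>0}\big[m_A(\mu_Af_A-a_A)+(m_A-M_A)u_A\big]\\&+\sum_A(m_A-M_A)\log\frac m{M_A\vee1}+(d+\beta)\sum_{M_A=0}m_A.\end{aligned}\tag{11}$$
We bound each sum by a random variable that does not depend on $\lambda$.

For the first sum, let $Z_A=m_AV_A/M_A+|m_A-M_A|/\sqrt{M_A}$ if $M_A>0$, and $Z_A=0$ otherwise. On $G$ we have $|\log(M/m)|\le1$. Thus (2) and (10) bound the sum by $CU$, where
$$U=\sum_v2^{-\|v\|}U_v,\qquad U_v=\sum_A\sqrt{M_{A_v}}\,Z_A .$$
By (8) and (10), $\mathbb EZ_A^2\le C$ and $\mathbb E[M_AZ_A^2]\le Cm_A$. Using independence when $v\ne0$, we see that the term $\sqrt{M_{A_v}}Z_A$ has second moment at most $Cm_{A_v}$. It vanishes unless $M_{A_v}\ge1$, so by the Cauchy–Schwarz inequality its mean is at most $C\min\{m_{A_v},\sqrt{m_{A_v}}\}$.

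Each term of $U_v$ is correlated with at most two others. Therefore $\mathbb EU_v\le CmS_j$ and $\operatorname{Var}U_v\le Cm$. The same bounds hold for $U$ by Minkowski's inequality.

The second sum is at most
$$\sum_A(m_A-M_A)\log\frac m{m_A\vee1}+2\sum_AW_A,$$
where $W_A$ is the variable $W$ of Step 1 for $K=M_A$. The first part has mean zero and, by (9), variance at most $Cm\log^2N$. By (8), the second part has mean at most $CmS_j$ and variance at most $Cm$.

The last sum, $\sum_{M_A=0}m_A$, has mean $\sum_Am_Ae^{-m_A}\le mS_j$ and variance at most $\sum_Am_A^2e^{-m_A}\le m$.

Bounding each of these variables by its mean plus its absolute deviation from the mean turns (11) into (6). □

PROOF OF THE UPPER BOUND IN THEOREM 3. The quantizer that uses the cube centers with equal lengths has Lagrangian cost at most $\lambda(d+\log N)$. Use it if $n<3$ or if $G$ fails. Otherwise use $q_\lambda$ with $\gamma=1$.

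By (4) and (5), $\lambda\mathbb E[I_GT_\lambda]\le\Delta^*_\lambda(\mu)$. Also $S_j\le\min\{1,\sqrt{N/m}\}$. For $n\ge3$, Lemma 4 therefore bounds the expected excess by
$$C\lambda\Big[\big(1+\log(1\vee N/m)\big)\min\{1,\sqrt{N/m}\}+\frac{\log N}{\sqrt m}\Big]\le C\lambda\log\big(1+\sqrt{N/m}\big).\qquad\square$$

### Notes

The added cube centers play the part of the escape symbols and pseudocounts of lossless coding.

## 5 Finite sample bounds under a rate constraint

We now choose the slope with fresh samples. The choice is sequential: the slope rises after a long codeword and falls after a short one.

**Lemma 5** *Let $(q_\lambda)_{\lambda>0}$ be a measurable family of quantizers. Suppose that $R\le\sqrt m$, that $\ell_{q_\lambda}\le\sqrt m$ for all $\lambda$, and that $\ell_{q_\lambda}\le R$ for $\lambda\ge\lambda_0$. From $m$ samples one can choose a random $\Lambda$ such that, for every $\mu$, we have $\mathbb Er(\mu,q_\Lambda)\le R$ and*
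$$\mathbb ED(\mu,q_\Lambda)\le\sup_{\lambda\le e\lambda_0}\{\Delta_\lambda(\mu,q_\lambda)-\lambda R\}+\frac1{\sqrt m}\Big(e\lambda_0+\sup_{\lambda\le e\lambda_0}\lambda\,\mu(\ell_{q_\lambda}-R)^2\Big).$$

PROOF. Call the samples $X'_1,\dots,X'_m$. Start from $\lambda_1=e\lambda_0$ and set
$$u_k=\frac{\ell_{q_{\lambda_k}}(X'_k)-R}{\sqrt m},\qquad\lambda_{k+1}=\lambda_ke^{u_k}.$$
Let $\Lambda=\lambda_k$ for an index $k$ drawn uniformly from $\{1,\dots,m\}$.

We have $|u_k|\le1$, and $u_k\le0$ whenever $\lambda_k\ge\lambda_0$. By induction $\lambda_k\le\lambda_1$ for all $k$, so $\sum_ku_k=\ln(\lambda_{m+1}/\lambda_1)\le0$. Since $X'_k$ is independent of $\lambda_k$, taking expectations gives the rate bound.

The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $-\lambda_ku_k\le\lambda_k-\lambda_{k+1}+\lambda_ku_k^2$. Summing and taking expectations,
$$\mathbb E\big[\Lambda(R-r(\mu,q_\Lambda))\big]\le m^{-1/2}\Big(\lambda_1+\mathbb E\big[\Lambda\,\mu(\ell_{q_\Lambda}-R)^2\big]\Big).$$
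Adding $\mathbb E[\Delta_\Lambda(\mu,q_\Lambda)-\Lambda R]$ to both sides completes the proof. □

We apply the construction of Section 4 with $\gamma=\gamma_j\triangleq\min\{1,R/\log N_j\}$ at scale $j$. Put
$$e_j\triangleq\gamma_j\log\Big(1+\sqrt{N_j/(m\gamma_j)}\Big),$$
and note that $e_j\le CR$.

Fix a quantizer $q^*$ with $r(\mu,q^*)\le R$, and write $\varphi(x)=\|x-q^*(x)\|^2$ and $\ell^*=\ell_{q^*}$. We may assume that its cells have positive masses $p_i$ and lengths $\log(1/p_i)$.

**Lemma 6** *There are random variables $\zeta_j\ge0$ with $\mathbb E\zeta_j\le C(j+1)2^{j/4}/\sqrt m$ such that almost surely on $G$, for all $\lambda$ of scale $j$,*
$$\Delta_\lambda(\mu,q_\lambda)-\lambda R\le\hat\mu\varphi+\lambda(Ce_j+\zeta_j).$$

PROOF. Write $N=N_j$, $H=H_j(\mu)$, and $\omega=\max\{1,H/R\}$. At most $N^{1/(2d)}=2^{(j+1)/2}$ cubes have mass $N^{-1/(2d)}$ or more. The other cubes have total mass at most $\min\{1,2dH/\log N\}\le2d\omega\gamma_j$. Applying the Cauchy–Schwarz inequality to each group,
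$$S_j\le C2^{j/4}/\sqrt m+2d\omega\min\{\gamma_j,\sqrt{\gamma_jN/m}\}.$$
Also $\varepsilon\le e_j$. Lemma 4 therefore gives, for a constant $C_1$,
$$\Delta_\lambda(\mu,q_\lambda)/\lambda\le T_\lambda+C_1\omega e_j+\xi_j',\qquad\mathbb E\xi'_j\le C(j+1)2^{j/4}/\sqrt m.\tag{12}$$
Since $e_j\le CR$, there is a constant $C_2$ with $C_1\omega e_j\le C_1e_j+C_2(H-R)^+$. Set
$$\theta=1/(C_2+2),\qquad K=d+K_\theta/\theta.$$

*Case 1: $H\le R+K$.* Here $\omega\le1+K$. We shorten the long codewords of $q^*$. Let $L$ be the least nonnegative integer with $\mu\{\ell^*>L\}\ge N2^{d-L}$, or $L=\infty$ if there is none.

If $L<\infty$, the codewords longer than $L$ have total Kraft weight $w=\mu\{\ell^*>L\}$. Replace them by the $N$ cube centers, each with length $\log(N/w)\le L-d$, and encode each affected point by its cube. If $L=\infty$, leave $q^*$ unchanged.

The resulting quantizer has pointwise Lagrangian cost at most $\varphi+\lambda g$, where $g=\min\{\ell^*,L\}$. Since $\mu g\le R$, (5) gives
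$$T_\lambda\le\hat\mu\varphi/\lambda+R+|(\hat\mu-\mu)g|.$$
By the choice of $L$, $\mu\{g>t\}\le N2^{d-t}$ for every integer $t\ge0$. Hence $\mu g^2\le C\log^2N$, and the claim follows from (4) and (12).

*Case 2: $H>R+K$.* Here $q^*$ is far from $\lambda$-optimal, and its slack absorbs the factor $\omega$. Put
$$g(x)=d+\log\frac1{\mu(A(x))},\qquad g'=\min\{\theta4^{j-1}\varphi,\log N\}.$$
Apply (5) to the quantizer that uses the cube centers with lengths $\log(1/\mu(A))$. This gives
$$T_\lambda\le d+H+|(\hat\mu-\mu)g|.$$
On the other hand, Lemma 1 gives $\mu g'\ge H-R-K_\theta$, and so
$$\hat\mu\varphi/\lambda\ge\hat\mu g'/\theta\ge(H-R-K_\theta)/\theta-|(\hat\mu-\mu)g'|/\theta.$$
Our choice of $\theta$ and $K$ ensures that
$$d+H+C_2(H-R)\le R+(H-R-K_\theta)/\theta.$$
Substituting these three inequalities in (12) proves the claim with
$$\zeta_j=\xi_j'+|(\hat\mu-\mu)g|+|(\hat\mu-\mu)g'|/\theta.$$
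Its mean is bounded as required, by (4) and (9). □

PROOF OF THE UPPER BOUND IN THEOREM 1. Let $\lambda_0=\min\{1,9\cdot2^{-2(R-1)/d}\}\asymp2^{-2R/d}$. The ball can be covered by at most $2^{R-1}$ balls of radius $\sqrt{\lambda_0}$. Their centers, each with length $R-1$, form a quantizer $q^0$ with distortion at most $\lambda_0$ for every source. This proves the bound when $n\le2^R$ or $n\le C$. We may thus assume that $n>2^R$ and that $n$ is large. Put
$$\Phi=2^{-2R/d}\sqrt{2^R/n}\ \ge\ n^{-2}.$$

If $G$ fails, output $q^0$. On $G$, define a family of quantizers as follows.

- For $\lambda\ge\lambda_0$, take $q_\lambda=q^0$. Then $\Delta_\lambda(\mu,q_\lambda)\le\lambda R$.
- For $n^{-3}\le\lambda<\lambda_0$, take the quantizer of Lemma 6.
- For $\lambda<n^{-3}$, take the cube centers at the scale of $n^{-3}$, with equal lengths. Then $\Delta_\lambda(\mu,q_\lambda)$ and $\lambda\ell_{q_\lambda}^2$ are at most $Cn^{-2}$.

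All lengths are at most $C\log n\le\sqrt m$. Apply Lemma 5 to $X_{2m+1},\dots,X_{3m}$, conditionally on $M$ and the first $2m$ samples. The resulting rule $q_n$ is feasible.

Let $j_0$ be the scale of $\lambda_0$, so that $2^{j_0}\asymp2^{R/d}$. Lemmas 5 and 6, together with (7) and $\mathbb E\hat\mu\varphi=D(\mu,q^*)$, give
$$\begin{aligned}\mathbb ED(\mu,q_n)-D(\mu,q^*)&\le C\sup_{j\ge j_0}4^{-j}e_j+\frac C{\sqrt m}\Big(\lambda_0R^2+\sum_{j\ge j_0}4^{-j}(j+1)^22^{j/4}\Big)+\frac C{n^2}\\&\le C\sup_{j\ge j_0}N_j^{-2/d}e_j+C\Phi.\end{aligned}$$

Suppose $d\le4$. We have $N_j^{-2/d}e_j\le CN_j^{1/2-2/d}/\sqrt n$, and this is at most $C\Phi$ because $N_j\ge c2^R$. In this case $\Phi=\Psi$.

Suppose $d\ge5$. If $N_j<\sqrt n$, the same estimate is at most $Cn^{-2/d}n^{-(1/4-1/d)}\le C\Psi$. If $N_j\ge\sqrt n$, then $\gamma_j\le2R/\log n$, and the inequality $\log(1+\sqrt x)\le Cx^{2/d}$ gives
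$$N_j^{-2/d}e_j\le C\gamma_j^{1-2/d}n^{-2/d}\le C\Psi.$$
Finally, $\Phi=n^{-2/d}(2^R/n)^{1/2-2/d}\le C\Psi$, as one sees by treating $2^R<\sqrt n$ and $2^R\ge\sqrt n$ separately.

The rule does not depend on $q^*$, so we may take the infimum over $q^*$. □

**Remark** The quantizer $q^*$ enters only through inequalities that can be averaged. Hence the same upper bound holds against timesharing between quantizers whose average rate is at most $R$.

### Notes

The update in Lemma 5 is a standard device of constrained online optimization; see Neely (2010) and Balseiro, Lu, and Mirrokni (2023). The exponent $2/d$, with a transition at $d=4$, also governs empirical quadratic transport costs (Chizat et al. (2020)). In both problems the relevant functions are sums of a quadratic and a concave function.

## 6 Lower bounds in fixed dimension

We construct sources from many small triples of atoms. Each triple can be quantized in two nearly equally good ways, and a separate atom lets us adjust the optimal rate to equal $R$.

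Let $N\ge4$ and $s=N^{-1/d}/(8\sqrt d)$. Choose grid points $z_1,\dots,z_N$ of norm at most $1/4$ and at mutual distance at least $s$. Let $u$ be a unit vector. For $p\in(0,1]$ and $t\in[-1/3,1/3]^N$, let $\mu_t$ put mass $1-p$ at $u$, and put masses
$$\frac{p(1-t_k)}{3N},\quad\frac p{3N},\quad\frac{p(1+t_k)}{3N}\qquad\text{at}\qquad z_k-\sqrt{3\lambda}\,u,\quad z_k,\quad z_k+\sqrt{3\lambda}\,u .$$

**Lemma 7** *There are $c_0=c_0(d)>0$ and $\tau_0\in(0,1/3]$ with the following property. Suppose that*
$$\lambda\le c_0N^{-2/d},\qquad p\ge\frac1{16\log N},\qquad0<\tau\le\tau_0\min\{1,\sqrt{N/(np)}\},$$
*and that either $p=1$ or $p\le1-1/\log N$. Then every $\mu_t$ with $t\in\{-\tau,\tau\}^N$ has a $\lambda$-optimal quantizer of rate*
$$h(p)+p\log N+p\,h\big((1-\tau)/3\big).\tag{13}$$
*Moreover, for every rule $q_n$ there is such a $t$ with*
$$\mathbb E\Delta_\lambda(\mu_t,q_n)-\Delta_\lambda^*(\mu_t)\ge\lambda p\tau/36.$$

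PROOF. We first compute $\Delta_\lambda^*(\mu_t)$ for all $t\in[-\tau_0,\tau_0]^N$. Take $c_0$ small enough that $\sqrt{3\lambda}\le s/4$. Then the triples lie in $B$, at distance at least $1/2$ from $u$.

Consider a $\lambda$-optimal quantizer. Every atom has mass at least $1/(72N\log N)$. By Lemma 2(c), applied to a single atom, each atom is within distance $C\sqrt{\lambda\log N}$ of its codevector. This is less than $1/4$ if $c_0$ is small, so the atom at $u$, if present, has a cell of its own.

Suppose that a cell meets two triples. Its codevector is at distance less than $s/2$ from at most one $z_k$. The masses of the atoms in the triples differ by a factor of at most 2. Hence at least $1/7$ of the mass of the cell is at distance at least $s/4$ from the codevector. For small $c_0$ this contradicts Lemma 2(d).

Each triple is therefore partitioned separately, and the cost decomposes by the chain rule for entropy. Measure the cost of a triple in units of $\lambda p/N$. Isolating the outer atom of relative mass $(1+x)/3$ and merging the other two costs
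$$\phi(x)=\frac{1-x}{2-x}+h\Big(\frac{1+x}3\Big).$$
At $t_k=0$, the two partitions of this type cost $\phi(0)=\log3-1/6$. The other three partitions cost $\log3$, $2$, and $2+h(1/3)$. Also $\phi'(0)=-1/4+1/3=1/12$. Choose $\tau_0$ so small that, on $[-\tau_0,\tau_0]$, the other three partitions remain worse and $\phi'\ge1/24$. Then
$$\Delta^*_\lambda(\mu_t)=\lambda\Big(h(p)+p\log N+\frac pN\sum_k\phi(-|t_k|)\Big),\tag{14}$$
and the partition attaining this value has rate (13) when all $|t_k|=\tau$.

Now draw $t$ uniformly from $\{-\tau,\tau\}^N$, and let $\bar t$ be its conditional mean given the sample. The cost of a quantizer is affine in $t$, so
$$\mathbb E\Delta_\lambda(\mu_t,q_n)=\mathbb E\Delta_\lambda(\mu_{\bar t},q_n)\ge\mathbb E\Delta_\lambda^*(\mu_{\bar t}).$$
By (14), the average excess cost is at least $\frac{\lambda p}{24N}\sum_k(\tau-\mathbb E|\bar t_k|)$.

The ratio $\mathbb E|\bar t_k|/\tau$ is the total variation distance between the laws of the sample given $t_k=\tau$ and given $t_k=-\tau$. Two sources that differ only in this coordinate have relative entropy
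$$\frac{2p\tau}{3N}\ln\frac{1+\tau}{1-\tau}\le\frac{2p\tau^2}N$$
in nats. By convexity and Pinsker's inequality, the total variation distance is at most $\tau\sqrt{np/N}\le1/3$. This proves the lemma. □

PROOF OF THE LOWER BOUND IN THEOREM 1. Let $N\ge2^{R+1}$ be an integer, and put
$$\gamma=R/\log N,\qquad\lambda=c_0N^{-2/d},\qquad\tau=\tau_0\min\{1,\sqrt{N/(n\gamma)}\}.$$
By continuity there is $p\in(0,\gamma)$ for which (13) equals $R$. In particular $p\le1-1/\log N$. Since $h(p)\le2\sqrt p$, we have $1\le R\le2\sqrt p+2p\log N$, and hence $p\ge\gamma/16$. Thus Lemma 7 applies.

Each source in the lemma has a $\lambda$-optimal quantizer of rate exactly $R$, so $\delta_R(\mu_t)\le\Delta^*_\lambda(\mu_t)-\lambda R$. For a feasible rule it follows that
$$\mathbb ED(\mu_t,q_n)-\delta_R(\mu_t)\ge\mathbb E\Delta_\lambda(\mu_t,q_n)-\Delta^*_\lambda(\mu_t).$$
Consequently,
$$\mathcal E_d(n,R)\ge cN^{-2/d}\min\{\gamma,\sqrt{\gamma N/n}\}.\tag{15}$$

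The choice $N=\lceil2^{R+1}\rceil$ gives $c2^{-2R/d}\min\{1,\sqrt{2^R/n}\}$, which proves the first two cases of the theorem.

For the third case take $N=\lceil4nR/\log n\rceil$. This is allowed because $2^R/R\le2n/\log n$ when $1\le R\le\log n$. Now $\gamma\ge R/(4\log n)$ and $N\asymp nR/\log n$, so (15) is at least $c(R/\log n)^{1-2/d}n^{-2/d}$. □

PROOF OF THE LOWER BOUND IN THEOREM 3. Lemma 7 with $p=1$ and $N=\lfloor(c_0/\lambda)^{d/2}\rfloor$ gives the bound $c\lambda\min\{1,\sqrt{\lambda^{-d/2}/n}\}$. This suffices unless $\lambda^{-d/2}/n$ exceeds a large constant.

In that case, let $j$ be the scale of $\lambda$, and let $N'\asymp\lambda^{-d/2}$ be the number of cube centers in $B$. Let $\mu$ be uniform on a uniformly chosen set of $2n$ of these centers. Then $\Delta_\lambda^*(\mu)\le\lambda\log(2n)$.

The conditional mean $\bar\mu$ of $\mu$ given the sample puts mass $1/(2n)$ on each observed center. It puts mass at most $1/N'$ on each of the others, and these carry at least half the total. By Lemma 1 with $\theta=1$,
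$$\Delta_\lambda^*(\bar\mu)/\lambda\ge H_j(\bar\mu)-K_1\ge\log(2n)+\tfrac12\log\frac{N'}{2n}-K_1.$$
Every rule has average cost at least $\mathbb E\Delta^*_\lambda(\bar\mu)$, and the bound follows. □

### Notes

The use of many separated groups of atoms with slightly perturbed masses is due to Bartlett, Linder, and Lugosi (1998); see also Antos (2005). In the fixed-rate problem the number of groups is limited by the size of the codebook. Here it can grow almost linearly with $n$, because groups of total mass $R/\log N$ cost only about $R$ bits.

## 7 Sources of high dimension

The formula in Theorem 2 has a simple explanation. Codewords much shorter than $\log n$ can be learned. The others carry mass at most about $R/\log n$, and a code of length $\log n$ that ignores the source serves them with distortion about $n^{-2/d}$.

We use two known covering bounds. In this section $C$ is an absolute constant.

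- For $d\ge9$ and $0<\rho<1$, the unit ball of $\mathbb R^d$ can be covered by at most $Cd^{5/2}\rho^{-d}$ balls of radius $\rho$ (Rogers (1963)).
- On any $m$ points of the unit ball of a Hilbert space, the functions $x\mapsto x\cdot y$ with $\|y\|\le1$ have a uniform $\eta$-cover whose cardinality has logarithm at most $C\eta^{-2}\log(2m/\eta)$, for $0<\eta\le1$ (Zhang (2002), Theorem 4).

PROOF OF THEOREM 2. *Upper bound.* Put
$$m=\lfloor n/2\rfloor,\qquad\eta=(\log n)^{-2},\qquad K=n/(\log n)^{11},\qquad L=\log K.$$
There is a set of at most $\eta K$ points of $B$ whose squared covering radius is at most some $b=(1+o(1))n^{-2/d}$. If $d\le(\log n)^2$, this follows from Rogers' bound and $\log n=O(d)$. Otherwise $n^{-2/d}=1-o(1)$, and the origin alone will do.

Let $q^*$ have rate at most $R$. By projection we may assume that its codevectors lie in $B$. Remove its codewords of length greater than $L$, which have total probability at most $R/L$. Encode the affected points by the covering set, with length $L$. Then add $\log(1+\eta)$ to all lengths. The result is a quantizer $q'$ with
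$$D(\mu,q')\le D(\mu,q^*)+bR/L,\qquad r(\mu,q')\le R+2\eta.\tag{16}$$

This quantizer belongs to the class $\mathcal Q$ of quantizers with codevectors in $B$ and lengths at most $L+1$. By Kraft's inequality, members of $\mathcal Q$ have at most $2K$ codewords. With the encoder of least cost, their Lagrangian losses for $\lambda\le1$ belong to the class $\mathcal F$ of functions
$$x\mapsto\|x\|^2+\min_{i\le2K}(b_i-2x\cdot y_i),\qquad y_i\in B,\quad0\le b_i\le L+2.$$
Cover each linear function by Zhang's bound and each intercept by a grid. On any $m$ points this gives a uniform $3\eta$-cover of $\mathcal F$ whose cardinality has logarithm $O(K\log^5n)$. The functions are bounded by $O(\log n)$. Let $\mu_m$ be the empirical distribution of the first $m$ samples. Symmetrization and the maximal inequality for a finite class give
$$\mathbb E\sup_{g\in\mathcal F}|(\mu_m-\mu)g|=O\Big(\eta+\log n\sqrt{K\log^5n/n}\Big)=O(\eta).\tag{17}$$

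For $\lambda<1$, let $q_\lambda\in\mathcal Q$ use the encoder of least cost and minimize $\Delta_\lambda(\mu_m,\cdot)$ to within $\eta$. Choosing its parameters from a countable dense set makes it measurable. For $\lambda\ge1$, let $q_\lambda$ be the one-point quantizer at the origin, with length zero. By (16), for all $\lambda$,
$$\Delta_\lambda(\mu,q_\lambda)-\lambda R\le D(\mu,q^*)+bR/L+3\eta+2\sup_{g\in\mathcal F}|(\mu_m-\mu)g|.$$
Apply Lemma 5 with $\lambda_0=1$ to the next $m$ samples. By (17), we obtain a feasible rule with excess distortion at most $bR/L+O(\eta)$. Since $R\ge1$ and $n^{-2/d}$ is bounded away from zero, this equals $(1+o(1))Rn^{-2/d}/\log n$.

*Lower bound.* First let $d$ be finite. Now put
$$K=\lceil n\log n\rceil,\qquad p=\frac R{\log K+2\log\log K},\qquad p'=p(1-n/K).$$
Both $p$ and $p'$ are $(1+o(1))R/\log n$. Let $\upsilon$ be the uniform distribution on $B$, and draw $Y_1,\dots,Y_K$ independently from $\upsilon$. Let $\mu$ put mass $1-p$ at the origin and mass $p/K$ at each $Y_k$. For large $n$ its entropy is at most $p\log(eK/p)\le R$, so $\delta_R(\mu)=0$.

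Generate the sample by first drawing the indices of its atoms. Given these indices and the sample, at least $K-n$ of the $Y_k$ still have law $\upsilon$. The conditional mean of $\mu$ therefore dominates the measure $p'\upsilon$. Distortions and lengths are nonnegative, so every feasible rule satisfies
$$\mathbb ED(\mu,q_n)\ge p'\,\mathbb ED(\upsilon,q_n),\qquad R\ge p'\,\mathbb Er(\upsilon,q_n).$$

The Shannon lower bound (see Cover and Thomas (1991)) states that, for every quantizer $q$,
$$r(\upsilon,q)\ge\log\operatorname{vol}(B)-\frac d2\log\frac{2\pi eD(\upsilon,q)}d.$$
Equivalently, $D(\upsilon,q)\ge\kappa_d2^{-2r(\upsilon,q)/d}$, where $\kappa_d=d\operatorname{vol}(B)^{2/d}/(2\pi e)$. By Stirling's formula $\kappa_d\to1$ as $d\to\infty$. Jensen's inequality now gives
$$\mathcal E_d(n,R)\ge p'\kappa_d\,2^{-2R/(p'd)}=(1+o(1))\frac R{\log n}\,n^{-2/d},\tag{18}$$
where the last step uses $\log n=O(d)$.

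For $d=\infty$, projecting codevectors onto a subspace shows that $\mathcal E_\infty\ge\mathcal E_{d'}$ for every finite $d'$. Let $d'\to\infty$ in the inequality of (18). □

**Remark** Suppose that the rule may spend $R'$ bits while the benchmark keeps $R$. The same proof gives the lower bound $p'\kappa_d2^{-2R'/(p'd)}$. In Hilbert space, therefore, no finite increase of the learner's budget improves the leading term $R/\log n$.

### Notes

Covering bounds of the kind behind (17) are standard in the dimension-free analysis of $k$-means. Sources supported on a random codebook are a classical tool in converse theorems; compare Merhav and Ziv (1997).
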